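# Secant-Based Measurement Design for Random Generators: $k+1$ Rows for Recovery, $k^{\Theta(d^2)}$ for the Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

*Raj, Li and Bresler design a measurement matrix for a generator $G$ from the leading eigenvectors of its secant distribution. They attribute its success to a restricted condition number below 2, which guarantees convergence of projected gradient descent. We ask how many rows this design needs on a random ReLU generator with latent dimension $k$, depth $d$ and width $n$. For recovery, $k+1$ rows suffice: their algorithm converges linearly and stably for every signal in the range of $G$. This is within one row of the minimum for any matrix, whereas the standard guarantees for this model use on the order of $kd\log n$ Gaussian rows. For the condition number, the comparison is reversed. On wide networks the design needs $k^{(c_2+o(1))d^2}$ rows, where $c_2\approx0.19$ is the median of an explicit limit law. On narrower networks it needs a constant fraction of all $n$ rows. A histogram of sampled secants does not detect this gap.*

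## 1. Introduction

Compressed sensing with a generative prior seeks a signal $x^*$ in the range $R(G)$ of a network $G:\mathbb R^k\to\mathbb R^n$, given
$$y=Ax^*+v,\qquad A\in\mathbb R^{m\times n},$$
where $v$ is noise. For a ReLU network of depth $d$ and width $n$, Bora *et al.* [3] showed that $O(kd\log n)$ Gaussian measurements determine $x^*$ stably. Shah and Hegde [19] and Raj *et al.* [17] analyzed projected gradient descent. The theorem of [17] requires the restricted condition number $\beta/\alpha$ of $A$ on $R(G)$ to be below 2.

To meet this requirement with few rows, [17] takes the rows of $A$ to be the principal components of the normalized secants of $G$. Their experiments report a $5$–$10\times$ saving over Gaussian matrices, and histograms of sampled secants are offered as evidence that $\beta/\alpha<2$. No bound on the number of rows is proved.

Secant-based dimension reduction goes back to Broomhead and Kirby [4]. Convex designs are available for finite sets [9, 12], and [14] is a recent study of design for generative priors. However, we know of no analysis of the number of rows needed by the rule of [17].

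We study this rule on networks with Gaussian weights, the model of Hand and Voroninski [10]. Convergent algorithms for this model are known [13], and the width requirement has been reduced substantially [6, 7]. These results use random matrices with on the order of $kd\log n$ rows. The lower bounds in [16] concern worst-case generators, so they leave room for a design to do better here.

We prove that the design recovers every signal from $k+1$ measurements, with no dependence of this count on depth or width. We also prove that $\beta/\alpha<2$ cannot be the explanation. The number of rows needed for that condition is a power of $k$ whose exponent grows quadratically with depth, and we determine the leading constant of the exponent.

Several ingredients come from earlier work. The infinite-width kernel is due to Cho and Saul [5]. The separation of kernel spectra by polynomial degree is familiar from [8]. Liang and Tran-Bach [15] connected deep kernels to branching processes, and our depth asymptotics are of the type found in [11, 20]. Our uniform concentration step is a quantitative form of the weight distribution conditions of [6, 10]. Approximate inversion of random ReLU layers by transposed weights appears in [1]. The design studied here uses only samples of $G$.

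## 2. Problem Formulation

The generator is
$$G(z)=\operatorname{relu}(W_d\cdots\operatorname{relu}(W_1z)\cdots),$$
where $W_1\in\mathbb R^{n\times k}$ and $W_2,\dots,W_d\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,2/n)$ entries. For independent $z,z'\sim\mathcal N(0,I_k)$, let
$$s=\frac{G(z)-G(z')}{\|G(z)-G(z')\|},\qquad \mathcal C=\mathbb E_{z,z'}[ss^T].\tag{1}$$
Fix an orthonormal eigenbasis of $\mathcal C$, ordered by decreasing eigenvalue. The *secant design* $A_m$ has the first $m$ eigenvectors as its rows. In [17], $\mathcal C$ is estimated from samples. Appendix B shows that our results cover that version too.

Throughout, $d$ is fixed, $k\to\infty$ and $n/(k\log k)\to\infty$, so that
$$\varepsilon:=\sqrt{k\log n/n}\to0.$$
"With high probability" means with probability tending to one over the weights. Constants $c,C$ may change from line to line and may depend on fixed parameters such as $d$, but not on $k$ or $n$.

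## 3. Proposed Method

### 3.1 Recovery from $k+1$ Rows

We keep only $k+1$ rows of the design and run the network-based projected gradient descent (NPGD) of [17] with unit step. With $A=A_{k+1}$ and a projector $P_G:\mathbb R^n\to R(G)$, the iteration is
$$x_0=A^Ty,\qquad w_t=x_t-A^T(Ax_t-y),\qquad x_{t+1}=P_G(w_t).\tag{2}$$
We will show that, up to scaling and rotation, these rows approximately measure $(\|z\|,z)$.

### 3.2 Comparison with an Infinitely Wide Generator

An infinitely wide layer maps a vector $x$ in a Hilbert space to $\sqrt2\max(g(x),0)\in L^2$, where $g$ is an isonormal Gaussian process. Let $\Phi_i$ be the composition of $i$ such layers, and let $\Phi=\Phi_d$.

Write $z=ru$ and $z'=r'u'$ with $u,u'$ unit vectors, and let $t=\langle u,u'\rangle$. By [5],
$$\langle\Phi(z),\Phi(z')\rangle=rr'K_d(t),\qquad K(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},$$
where $K_d$ is the $d$-fold composition of $K$. Define
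$$K_d(t)=\sum_{j\ge0}a_jt^j,\qquad p_L=\sum_{j\le L}a_j,\qquad q_L=\sum_{j\le L}ja_j .$$

Since $K'(t)=\frac12+\frac1\pi\arcsin t$, the function $K$ is increasing and has nonnegative Taylor coefficients. Also $K(1)=K'(1)=1$. Hence $(a_j)$ and $(ja_j)$ are both probability distributions. They are the law of generation $d$ of a critical branching process and its size-biased version.

Always $a_0,a_1,a_2>0$. For $d\ge2$ every $a_j$ is positive, because the square $K(t)^2$ has only positive coefficients.

From $0\le1-t^j\le j(1-t)$ we obtain
$$a_1\|z-z'\|^2\le\|\Phi(z)-\Phi(z')\|^2=(r-r')^2+2rr'(1-K_d(t))\le\|z-z'\|^2.\tag{3}$$

## 4. Theoretical Study

### 4.1 Convergence Analysis

We use two notions from [17].

**Definition 1 (Restricted eigenvalue constraint, REC).** The constants $\alpha(A)$ and $\beta(A)$ are the infimum and supremum of $\|A(x-x')\|^2/\|x-x'\|^2$ over distinct $x,x'\in R(G)$. Their ratio $\beta/\alpha$ is infinite if $\alpha=0$.

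**Definition 2 (Approximate projector).** A map $P_G:\mathbb R^n\to R(G)$ is $\delta$-approximate if $\|w-P_G(w)\|^2\le\|w-x\|^2+\delta$ for all $w\in\mathbb R^n$ and $x\in R(G)$.

Let $N_\ell\sim k^\ell/\ell!$ be the dimension of the spherical harmonics of degree $\ell$ on $S^{k-1}$. Put $m_L=N_0+\dots+N_L$, so that $m_1=k+1$. The next proposition describes the action of the design on all secants, including arbitrarily short ones.

**Proposition 1.** *Fix $L\ge1$ with $a_0,\dots,a_L>0$, and suppose $\varepsilon k^{L-1}\to0$. With high probability, uniformly in $z,z'$,*
$$\|A_{m_L}(G(z)-G(z'))\|^2=p_L(r-r')^2+2rr'\sum_{j\le L}a_j(1-t^j)+o(1)\|z-z'\|^2.\tag{4}$$
*Moreover, $\|A_{m_L}\mathbb E_uG(u)\|^2=a_0+o(1)$, where $u$ is uniform on the sphere.*

For $L=1$ the hypothesis is just our standing assumption on the width. This case leads to the recovery theorem.

**Theorem 1.** *Let $d\ge1$ and $A=A_{k+1}$. With high probability, the following holds simultaneously for every $x^*\in R(G)$, noise vector $v$ and $\delta$-approximate projector with $\delta+\|v\|^2\le c\|x^*\|^2$. The iterates (2) satisfy*
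$$\|x_t-x^*\|^2\le3\Big(1-\frac{a_1^2}{20}\Big)^{t-1}\|x^*\|^2+C(\delta+\|v\|^2),\qquad t\ge1 .$$

*Proof.* Proposition 1 is proved in Appendix B and Theorem 1 in Appendix C. ∎

With an exact projector and no noise, the iterates converge to $x^*$. Since $a_1=d^{-3+o(1)}$ as $d\to\infty$ (Appendix D), the number of iterations is polynomial in the depth.

The row count is optimal up to one. Indeed, $G$ is injective with high probability (Appendix A) and is linear on an open set. No matrix with fewer than $k$ rows is therefore injective on $R(G)$.

### 4.2 Number of Rows Needed for the REC

For $1<\kappa\le2$, let $m(\kappa)$ be the least $m$ with $\beta(A_m)/\alpha(A_m)\le\kappa$. Put
$$\underline q_L=\min\Big\{q_L,\ 1-\frac{2(1-p_L)}{1-a_0}\Big\},$$
and define two integers that depend only on $d$ and $\kappa$:
$$L_-=\min\{L:\kappa q_L\ge p_L\},\qquad L_+=\min\{L:\kappa\underline q_L>1\}.$$

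**Theorem 2.** *Let $d\ge2$ and $1<\kappa\le2$.*

*(i) For each fixed $\zeta\in(0,1)$, with probability at least $1-\zeta-o(1)$,*
$$m(\kappa)\ge c\min\{\zeta n,\ k^{L_-}\}.$$
*On the same event, this bound holds for the number of rows of every matrix with orthonormal rows and $\alpha\ge1/\kappa$.*

*(ii) If $n\ge k^{2L_+}$, then with high probability the design has $\beta/\alpha<\kappa$ at $m=m_{L_+}\sim k^{L_+}/L_+!$.*

*(iii) As $d\to\infty$, both $L_-/d^2$ and $L_+/d^2$ converge to the $1/\kappa$-quantile $c_\kappa$ of*
$$\Big(\frac{\Gamma}{3\pi|g|}\Big)^2,$$
*where $\Gamma\sim\operatorname{Gamma}(3,1)$ and $g\sim\mathcal N(0,1)$ are independent.*

*Proof.* See Appendix D. ∎

Numerically, $c_2\approx0.19$. The effect already appears at small depth, where the two exponents agree.

| $d$ | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $L_-$ | $L_+$ |
|---|---|---|---|---|---|---|
| 2 | 0.494 | 0.302 | 0.138 | 0.029 | 2 | 2 |
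| 3 | 0.605 | 0.200 | 0.108 | 0.036 | 3 | 3 |

*Table 1. Taylor coefficients of $K_d$ and the exponents for $\kappa=2$.*

Thus the design needs $\Theta(k^2)$ rows on a wide two-layer generator and $\Theta(k^3)$ on a wide three-layer generator. If $n\le k^{L_-}$, it needs $\Theta(n)$ rows. In contrast, the secants lie in $n^{O(kd)}$ subspaces of dimension at most $2k$. The subspace embedding argument of [3] therefore gives $\beta/\alpha<2$ with $O(kd\log n)$ Gaussian rows.

Part (i) also locates the loss. The derivation in [17] first bounds $\beta/\alpha$ by $1/\alpha$ for orthonormal rows, and then replaces a minimum over secants by an average. The first step already forces the lower bound, even if the resulting max–min problem is solved exactly.

#### 4.2.1 What the REC Histogram Shows

**Corollary 1.** *Fix $\eta>0$ and let $A=A_{k+1}$. With high probability, all but a fraction $e^{-c_\eta k}$ of the secants (1) satisfy*
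$$\Big|\|As\|^2-\frac{a_1}{1-a_0}\Big|\le\eta ,$$
*while $\alpha(A)=a_1+o(1)$ and $\beta(A)/\alpha(A)\ge1+a_0/a_1-o(1)$.*

*Proof.* By Lemma 1(a) below and (3), the secant lengths of $G$ and $\Phi$ agree up to a factor $1+o(1)$. Outside an exponentially unlikely event, $(r^2/k,\,r'^2/k,\,t)$ lies in any fixed neighborhood of $(1,1,0)$. Dividing (4) by the middle expression in (3) gives the first claim.

For $L=1$, the main term of (4) is at least $a_1\|z-z'\|^2$. Hence $\alpha\ge a_1-o(1)$, and taking $r=r'$ and $t\to1$ gives the matching upper bound. Taking $z'=0$ gives $\beta\ge a_0+a_1-o(1)$. ∎

The histogram therefore suggests a condition number tending to 1. The true value exceeds $2.6$ for every $d\ge2$, and its limiting lower bound grows as $d^{3+o(1)}$.

## 5. Conclusion

On random ReLU generators, the secant design gives stable recovery from $k+1$ measurements. It reaches the condition that motivated it only after far more rows than a Gaussian matrix needs, and sampled secants conceal this.

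Our results concern random weights and, like those of [17], assume access to an approximate projector. They make no claim about trained GANs. We have not determined the order of $m(\kappa)$ at intermediate widths $k^{L_-}\ll n\ll k^{2L_+}$, or its exact exponent at depths where $L_-<L_+$.

## A. Appendix: Finite-Width Estimates

Let $G_i$ denote the first $i$ layers. Let $J_i(z)$ be the product of their weight matrices and activation masks at $z$, and put $J=J_d$. Up to a null set, $\mathbb R^k$ splits into at most $(n+1)^{ki}$ open cones on which $J_i$ is constant. Call $z$ *generic* if it lies in such a cone for every $i$. Note that $G_i(z)=J_i(z)z$.

**Lemma 1.** *(a) With high probability, for all $z_1,\dots,z_4\in\mathbb R^k$,*
$$\big|\langle G(z_1)-G(z_2),G(z_3)-G(z_4)\rangle-\langle\Phi(z_1)-\Phi(z_2),\Phi(z_3)-\Phi(z_4)\rangle\big|\le C\varepsilon\|z_1-z_2\|\|z_3-z_4\|.$$

*(b) For fixed unit vectors $u,u',h,h'$ with $|\langle u,u'\rangle|\le1/2$,*
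$$\mathbb E_W\big(\langle J(u)h,J(u')h'\rangle-\langle D\Phi(u)h,D\Phi(u')h'\rangle\big)^2\le C/n .$$

*Proof.* Define
$$\Psi(x,x',e,e')=2\,\mathbb E\big[\mathbf 1_{g(x)>0}\mathbf 1_{g(x')>0}\,g(e)g(e')\big].$$
An infinitely wide layer is Lipschitz, with directional derivative $\sqrt2\,\mathbf 1_{g(x)>0}g(e)$ at $x\ne0$. By the chain rule, $\Psi$ propagates the inner products of $\Phi_i$ and its derivatives from one layer to the next.

For unit vectors $x,x'$ at angle $\theta$, a planar integral (see [10]) gives
$$\Psi=\Big(1-\frac\theta\pi\Big)\langle e,e'\rangle+\frac{\sin\theta}{\pi}\left[\frac{\langle e,x+x'\rangle\langle e',x+x'\rangle}{\|x+x'\|^2}-\frac{\langle e,x-x'\rangle\langle e',x-x'\rangle}{\|x-x'\|^2}\right].\tag{5}$$

*One layer.* Condition on the first $i$ layers, and write the rows of $W_{i+1}$ as $\sqrt{2/n}\,g_j$. Each pair of cones gives a subspace $V$ of dimension at most $2k$ containing the ranges of both Jacobians. We claim that with high probability, for all these $V$ and all unit $x,x',e,e'\in V$,
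$$\frac2n\sum_{j=1}^n\mathbf 1_{g_j\cdot x>0}\mathbf 1_{g_j\cdot x'>0}(g_j\cdot e)(g_j\cdot e')=\Psi(x,x',e,e')+O(\varepsilon).\tag{6}$$

Take $n^{-4}$-nets of the unit spheres of these subspaces. This gives $n^{O(k)}$ quadruples in total. With high probability, every $g_j$ has projection of norm at most $n$ on every $V$.

Rounding $e,e'$ to the net then changes the left side by $O(n^{-2})$. Rounding $x,x'$ to net points $\tilde x,\tilde x'$ affects only terms with $|g_j\cdot\tilde x|\le n^{-3}$ or $|g_j\cdot\tilde x'|\le n^{-3}$. By Cauchy–Schwarz, the normalized sum of $|g_j\cdot e||g_j\cdot e'|$ over those terms has mean $O(1/n)$, and rounding changes $\Psi$ by $O(1/n)$.

At a net quadruple, both this error sum and the left side of (6) are averages of independent subexponential variables. By Bernstein's inequality, each deviates from its mean by $C_1\varepsilon$ with probability at most $2n^{-cC_1^2k}$. A union bound with $C_1$ large proves (6).

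*Propagation.* We show by induction on $i$ that
$$\langle J_i(u)h,J_i(u')h'\rangle=\langle D\Phi_i(u)h,D\Phi_i(u')h'\rangle+O(\varepsilon)\tag{7}$$
for all generic unit $u,u'$ and all unit $h,h'$. Integrating (7) along two segments gives (a) at depth $i$ for almost all endpoints, and then for all endpoints by continuity.

For $i=1$, (7) is (6). Assume (7) for some $i\ge1$, and set
$$x=G_i(u),\quad x'=G_i(u'),\quad e=J_i(u)h,\quad e'=J_i(u')h'.$$
All inner products of these vectors are within $O(\varepsilon)$ of their infinite-width values. So is the distance $\|x-x'\|$: its square has error $O(\varepsilon)\|u-u'\|^2$ by (a), and its infinite-width value is at least $c\|u-u'\|$ by (3). Normalizing $x$ and $x'$ preserves these estimates.

After normalization, $\rho=\|x-x'\|\le\sqrt2$, because both vectors are nonnegative. Also $\theta=2\arcsin(\rho/2)$. Expression (5) is a Lipschitz function of $\rho$ and the inner products in its numerators and first term. To see this, note that its only singular factor has the form $\sigma\sigma'/\rho$, which is Lipschitz on the convex cone $|\sigma|,|\sigma'|\le2\rho$.

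Hence $\Psi(x,x',e,e')$ is within $O(\varepsilon)$ of its infinite-width value. Applying (6) proves (7) at depth $i+1$, and (a) follows.

*Second moment.* Let $H_i$ be the Gram matrix of the same four vectors, and let $H_i^\infty$ be its infinite-width value. Given the first $i$ layers, $H_{i+1}$ is an average of $n$ independent matrices. Each has variance $O(\|H_i\|^2)$ and mean $\widehat\Psi(H_i)$, where the entries of $\widehat\Psi$ are values of $\Psi$. Also $H^\infty_{i+1}=\widehat\Psi(H_i^\infty)$.

If $|\langle u,u'\rangle|\le1/2$, the infinite-width angles stay in a compact subset of $(0,\pi)$. By (5), $\widehat\Psi$ is then uniformly Lipschitz near $H_i^\infty$. Since $\|\widehat\Psi(H)\|\le C\|H\|$, it follows that
$$\|\widehat\Psi(H)-\widehat\Psi(H_i^\infty)\|\le C\|H-H_i^\infty\|$$
for every Gram matrix $H$. Therefore
$$\mathbb E\|H_{i+1}-H_{i+1}^\infty\|^2\le C\,\mathbb E\|H_i-H_i^\infty\|^2+C/n .$$
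As $H_0=H_0^\infty$, this proves (b). ∎

From now on we work on the event of Lemma 1(a). For large $k$, it gives
$$\tfrac{a_1}2\|z-z'\|^2\le\|G(z)-G(z')\|^2\le2\|z-z'\|^2.\tag{8}$$

We use the following standard facts about spherical harmonics [2]. Let $Y_\ell:S^{k-1}\to\mathbb R^{N_\ell}$ list an orthonormal basis of degree $\ell$, divided by $\sqrt{N_\ell}$. Then
$$\langle Y_\ell(u),Y_\ell(u')\rangle=P_\ell(t),\qquad P_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^\ell,$$
where $\xi$ is a coordinate of a uniform point of $S^{k-2}$. The Laplace eigenvalue in degree $\ell$ is $\ell(\ell+k-2)$.

Since $\xi\to0$ in probability, $\sup_\ell|P_\ell(t)-t^\ell|\to0$ for each fixed $|t|<1$. For fixed $\ell$, the polynomial $P_\ell$ also converges to $t^\ell$ coefficientwise.

By Schoenberg's theorem [18], $K_d=\sum_\ell b_\ell P_\ell$ with $b_\ell\ge0$. Up to an isometry we may therefore write
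$$\Phi(ru)=r\bigoplus_\ell\sqrt{b_\ell}\,Y_\ell(u).$$
Let $G^{(\ell)}$ be the degree-$\ell$ component of $G$ on the sphere.

**Lemma 2.** *For each fixed $\ell$, both $b_\ell$ and $\mathbb E_u\|G^{(\ell)}(u)\|^2$ converge to $a_\ell$.*

*Proof.* The average of $\langle G(u),G(u')\rangle$ over pairs with inner product $t$ equals $\sum_\ell\mathbb E\|G^{(\ell)}\|^2P_\ell(t)$. By Lemma 1(a), it also equals $K_d(t)+O(\varepsilon)$. The coefficients are nonnegative and sum to $1+O(\varepsilon)$. Hence
$$\sum_\ell\mathbb E\|G^{(\ell)}\|^2\,t^\ell\to K_d(t),\qquad 0<t<1.$$
The continuity theorem for generating functions gives convergence of each coefficient. The same argument applies to $b_\ell$. ∎

## B. Appendix: Proof of Proposition 1

For a compactly supported signed measure $\mu$ on $\mathbb R^k$, let $\|\mu\|_*$ be the supremum of $\int\varphi\,d\mu$ over 1-Lipschitz functions with $\varphi(0)=0$. Applying Lemma 1(a) in one variable and then the other gives
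$$\Big|\Big\langle\int G\,d\mu,\int G\,d\nu\Big\rangle-\Big\langle\int\Phi\,d\mu,\int\Phi\,d\nu\Big\rangle\Big|\le C\varepsilon\|\mu\|_*\|\nu\|_*.\tag{9}$$
The difference of point masses at $z$ and $z'$ has norm at most $\|z-z'\|$. The uniform measure $du$ on the sphere has norm at most 1. If $f$ has mean zero, the Poincaré inequality gives $\|f\,du\|_*\le\|f\|_2/\sqrt{k-1}$.

*Low degrees.* For $\gamma=(\gamma_0,\dots,\gamma_L)\in\mathbb R^{m_L}$, define
$$f_\gamma=\sum_{\ell\le L}N_\ell b_\ell^{-1/2}\langle\gamma_\ell,Y_\ell\rangle,\qquad U\gamma=\mathbb E_u[f_\gamma(u)G(u)].$$
Then $\mathbb E_u[f_\gamma\Phi]=\gamma$. Lemma 2 gives $\|f_\gamma\,du\|_*\le Ck^{(L-1)/2}\|\gamma\|$. Let $\Phi_{\le L}$ denote the first $m_L$ coordinates of $\Phi$. By (9), with matrix errors measured in operator norm,
$$U^TU=I+o(1),\qquad U^T(G(z)-G(z'))=\Phi_{\le L}(z)-\Phi_{\le L}(z')+o(1)\|z-z'\|.\tag{10}$$

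*The covariance.* Let $\Sigma=k^{-1}\operatorname{Cov}(G(z))$ for Gaussian $z$. Homogeneity of $G$ and orthogonality of the harmonics give
$$\Sigma=U\Lambda U^T+R,\qquad R=\sum_{\ell>L}\mathbb E\big[G^{(\ell)}G^{(\ell)T}\big].$$
Here $\Lambda$ is diagonal. Its entry in degree zero is $b_0\operatorname{Var}(\|z\|)/k$, and its entries in degree $\ell\ge1$ are $b_\ell/N_\ell$. Since $\operatorname{Var}(\|z\|)\to1/2$, we have $\Lambda\succeq ck^{-L}I$.

The norm of $R$ is the supremum of $\|\mathbb E[fG]\|^2$ over unit functions $f$ orthogonal to all degrees up to $L$. By (9),
$$\|R\|\le\frac1{N_{L+1}}+\frac{C\varepsilon}{k-1}=o(k^{-L}).$$

*Normalizing the secants.* The event $k\le\|z-z'\|^2\le4k$ fails with probability $O(e^{-ck})$. The unnormalized secant has second moment matrix $2k\Sigma$. Using (8) on this event, and Cauchy–Schwarz on its complement, we get
$$\tfrac14\Sigma-o(k^{-L})I\preceq\mathcal C\preceq\tfrac4{a_1}\Sigma+o(k^{-L})I.\tag{11}$$

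*The leading eigenspace.* Put $A=A_{m_L}$ and $\Pi=A^TA$. The matrix $U\Lambda U^T$ has rank $m_L$, so the upper bound in (11) gives $\lambda_{m_L+1}(\mathcal C)=o(k^{-L})$. Multiplying the lower bound on both sides by $I-\Pi$ yields
$$ck^{-L}\|(I-\Pi)U\|^2\le\lambda_{m_L+1}(\mathcal C)+o(k^{-L}).$$
Thus $\|(I-\Pi)U\|=o(1)$.

By (10), all singular values of the square matrix $AU$ are then $1+o(1)$. Also $U^T=(AU)^TA+o(1)$. Consequently,
$$\|Ax\|=\|U^Tx\|+o(1)\|x\|\qquad\text{for all }x.$$

Combine this with (8), (10) and the identity
$$\|\Phi_{\le L}(z)-\Phi_{\le L}(z')\|^2=\sum_{\ell\le L}b_\ell\big[(r-r')^2+2rr'(1-P_\ell(t))\big].$$
Since $b_\ell\to a_\ell$, and $(1-P_\ell(t))/(1-t)$ converges uniformly to $(1-t^\ell)/(1-t)$, we obtain (4). Finally, $\mathbb E_uG(u)$ is $\sqrt{b_0}$ times the first column of $U$, which gives the last assertion. ∎

*Sampled secants.* The average $\widehat{\mathcal C}$ of $M$ independent matrices $ss^T$ satisfies $\mathbb E\|\widehat{\mathcal C}-\mathcal C\|_F^2\le1/M$. Hence (11) holds for $\widehat{\mathcal C}$ with high probability if $M/k^{2L}\to\infty$. Our proofs use $\mathcal C$ only through (11). Thus $M/k^2\to\infty$ suffices for Theorem 1, Theorem 2(i) and Corollary 1, and $M/k^{2L_+}\to\infty$ suffices for Theorem 2(ii).

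## C. Appendix: Proof of Theorem 1

We first prove
$$a_1\ge(1-a_0)^2.\tag{12}$$
For $t=1-x^2$ with $0<x\le1$, convexity in $x$ gives $\sqrt2\,x\le\arccos t\le\pi x/2$. Since $K'(t)=1-\arccos(t)/\pi$, it follows that
$$K'(t)\ge1-\frac x2,\qquad\frac{1-K(t)}{1-t}\le1-\frac{2\sqrt2}{3\pi}x\le1-0.3x .$$
As $(1-0.3x)^2\le1-x/2$, we have
$$K'(t)\ge\Big(\frac{1-K(t)}{1-t}\Big)^2.$$
Multiplying these inequalities at $t=K_i(0)$ for $0\le i<d$ proves (12).

The case $x^*=0$ is immediate. Otherwise, rescale so that $x^*=G(z^*)$ with $\|z^*\|=1$. Write $x_t=G(z_t)$ for $t\ge1$, and put $p=a_0+a_1<1$ and $\Delta=\delta+\|v\|^2$. Define
$$f(z)=\|AG(z)-y\|^2,\qquad f_0(z)=a_0(\|z\|-1)^2+a_1\|z-z^*\|^2 .$$
Then $a_1\|z-z^*\|^2\le f_0(z)\le\|z-z^*\|^2$. For any fixed $\eta>0$ and large $k$, Proposition 1 with $L=1$ gives
$$|f(z)-f_0(z)|\le\eta f_0(z)+C_\eta\|v\|^2\qquad\text{for all }z.\tag{13}$$
With $\Pi=A^TA$, we have $Aw_t=y$ and $(I-\Pi)w_t=(I-\Pi)x_t$. Therefore
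$$\|G(z)-w_t\|^2=f(z)+\|(I-\Pi)(G(z)-x_t)\|^2.\tag{14}$$

*The first step.* Let $f_1(z)=f_0(z)+(1-p)\|z\|^2$. Since $(I-\Pi)x_0=0$, equations (4), (13), (14) and Lemma 1(a) give
$$\big|\|G(z)-w_0\|^2-f_1(z)\big|\le\eta f_1(z)+C_\eta\|v\|^2.$$
Direct expansion shows that
$$f_1(z)-f_1(pz^*)=(\|z\|-p)^2+2a_1(\|z\|-\langle z,z^*\rangle)\ge a_1\|z-pz^*\|^2 .$$
Comparing $x_1$ with $G(pz^*)$ in Definition 2 therefore yields
$$\|z_1-pz^*\|^2\le C\eta+C_\eta\Delta.$$
By (12), $f_0(pz^*)=p(1-p)^2<a_1$. Choosing first $\eta$ and then the constant $c$ of the theorem small enough, we obtain $f_0(z_1)<a_1$.

*Later steps.* Suppose $z=z_t$ satisfies $f_0(z)<a_1$. Then $\|z-z^*\|<1$, so $z=ru$ makes an angle $\theta<\pi/2$ with $z^*$. Set
$$g=a_0(r-1)u+a_1(z-z^*).$$
The component of $g$ orthogonal to $u$ has length $a_1\sin\theta$. Its component along $u$ is $p(r-1)+a_1(1-\cos\theta)$. Using $1-\cos\theta\le\sin\theta$, we get
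$$|r-\cos\theta|=\Big|\frac{\langle g,u\rangle}{p}+\frac{a_0}{p}(1-\cos\theta)\Big|\le\frac{2\|g\|}{a_1}.$$
Hence
$$f_0(z)\le\|z-z^*\|^2=(r-\cos\theta)^2+\sin^2\theta\le5\|g\|^2/a_1^2.$$

The inequality $\|z+h\|\ge r+\langle u,h\rangle$ gives $f_0(z+h)\le f_0(z)+2\langle g,h\rangle+\|h\|^2$. With $h=-g/3$,
$$f_0(z+h)+2\|h\|^2\le f_0(z)-\tfrac13\|g\|^2\le\Big(1-\frac{a_1^2}{15}\Big)f_0(z).$$
Definition 2, (8) and (14) give $f(z_{t+1})\le f(z+h)+2\|h\|^2+\delta$. For small $\eta$, (13) now implies
$$f_0(z_{t+1})\le\Big(1-\frac{a_1^2}{20}\Big)f_0(z_t)+C\Delta .$$

If $c$ is small enough that $C\Delta\le a_1^3/20$, the condition $f_0(z_t)<a_1$ persists. Iterating gives
$$f_0(z_t)\le a_1\Big(1-\frac{a_1^2}{20}\Big)^{t-1}+C\Delta.$$
The theorem follows from $\|x_t-x^*\|^2\le2f_0(z_t)/a_1$ and $\|x^*\|^2=1+o(1)$. ∎

## D. Appendix: Proof of Theorem 2

**Part (i).** We first rule out $m\le k$. For $m<k$ we have $\alpha(A_m)=0$.

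For $m=k$, note that the inner product of the last row of $A_{k+1}$ with $G(u)-G(-u)$ is continuous and odd in $u$. It therefore vanishes at some unit vector. Applying (4) to this secant gives
$$\beta(A_k)\ge\frac{2a_1}{1-K_d(-1)}-o(1).$$
Also $\alpha(A_k)\le\alpha(A_{k+1})=a_1+o(1)$. Since $K_d(-1)=K_{d-1}(0)>0$, the ratio exceeds 2.

Now put $L=L_-$, and let $A$ be any matrix with $m$ orthonormal rows. Let $(u,h)$ be a uniformly random orthonormal pair in $\mathbb R^k$, and set $\tau=J(u)h$. Since $G$ is piecewise linear, $\tau$ is almost surely a multiple of a secant. By (7), $\|\tau\|^2=1+O(\varepsilon)$.

Expand $\tau=\sum_\ell\partial_hG^{(\ell)}(u)$. In $L^2(u,h)$, derivatives of harmonics of different degrees are orthogonal. In degree $\ell$, differentiation multiplies inner products by
$$\omega_\ell=\frac{\ell(\ell+k-2)}{k-1}\to\ell .$$
Let $\tau_{\ge L}$ be the part of $\tau$ of degree at least $L$. Define
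$$T=\mathbb E[\tau_{\ge L}\tau_{\ge L}^T],\qquad e_\ell=\mathbb E\|AG^{(\ell)}\|^2.$$
Test $\alpha$ on $\tau$, and test $\beta$ on $G(u)-G(0)$. Using $\operatorname{tr}(A^TAT)\le\sqrt m\|T\|_F$, we obtain
$$\alpha(A)\le\sum_{\ell<L}\omega_\ell e_\ell+\sqrt m\|T\|_F+o(1),\qquad\beta(A)\ge\sum_{\ell<L}e_\ell-o(1).\tag{15}$$
Lemma 2 gives $e_\ell\le a_\ell+o(1)$ for $\ell<L$.

Suppose $A=A_m$ with $m\ge k+1$ and $\beta\le\kappa\alpha$. Its rows include those of $A_{k+1}$, so Proposition 1 gives $e_0\ge a_0-o(1)$. Since $\kappa\omega_\ell-1>0$ for $\ell\ge1$, (15) yields
$$0\le\kappa\alpha-\beta\le\kappa q_{L-1}-p_{L-1}+\kappa\sqrt m\|T\|_F+o(1).$$
By the definition of $L_-$, the number $p_{L-1}-\kappa q_{L-1}$ is a positive constant. Hence
$$m\ge c\,\|T\|_F^{-2}.\tag{16}$$
If instead $A$ is any matrix with orthonormal rows and $\alpha\ge1/\kappa$, then (16) follows from the first inequality in (15), because $\kappa q_{L-1}<p_{L-1}\le1$.

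It remains to bound $\|T\|_F$. This norm equals the $L^2$ norm of the kernel $\langle\tau_{\ge L},\tau'_{\ge L}\rangle$, where the prime denotes an independent pair $(u',h')$. That kernel is obtained from $\langle\tau,\tau'\rangle$ by an orthogonal projection in each variable.

For $\Phi$, the corresponding squared norm is
$$\sum_{\ell\ge L}\frac{(\omega_\ell b_\ell)^2}{N_\ell}\le\frac1{N_L},$$
because $\sum_\ell\omega_\ell b_\ell=\mathbb E\|D\Phi(u)h\|^2=1$. Orthogonal projections do not increase norms, so
$$\|T\|_F\le N_L^{-1/2}+\big\|\langle J(u)h,J(u')h'\rangle-\langle D\Phi(u)h,D\Phi(u')h'\rangle\big\|_{L^2}.$$

Pairs with $|\langle u,u'\rangle|>1/2$ have measure $O(e^{-ck})$, and the error on them is bounded by (7). For the remaining pairs, apply Lemma 1(b), Fubini's theorem and Markov's inequality. With probability at least $1-\zeta-o(1)$,
$$\|T\|_F^2\le C\Big(k^{-L}+\frac1{\zeta n}\Big).$$
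Together with (16), this proves (i).

**Part (ii).** Put $L=L_+$. The assumption $n\ge k^{2L}$ gives $\varepsilon k^{L-1}\to0$, so Proposition 1 applies. We claim that
$$\sum_{j\le L}a_j(1-t^j)\ge\underline q_L\,(1-K_d(t)),\qquad-1\le t\le1 .$$

For $t\ge0$, the weights $(1-t^j)/j$ are nonincreasing in $j\ge1$. Reweighting the distribution $(ja_j)$ by them can only increase the share $q_L$ of the indices $j\le L$.

For $t<0$, the omitted terms total at most $2(1-p_L)$, while $1-K_d(t)\ge1-a_0$. This proves the claim.

We also have $p_L\ge q_L$. Comparing (4) with (3), and using Lemma 1(a), gives
$$\alpha(A_{m_L})\ge\underline q_L-o(1)>1/\kappa.$$
Since $\beta\le1$, part (ii) follows.

**Part (iii).** Put $b=\sqrt2/(3\pi)$. As $x\downarrow0$,
$$K'(1-x^2)=1-3bx+O(x^3),\qquad1-K(1-x^2)=x^2-2bx^3+O(x^5).$$
For $0\le t<1$, the sequence $x_i=\sqrt{1-K_i(t)}$ decreases to zero and satisfies
$$\frac1{x_{i+1}}=\frac1{x_i}+b+O(x_i),\qquad K_d'(t)=\prod_{i<d}K'(1-x_i^2).$$
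At $t=0$ this gives $x_i\sim1/(bi)$. Hence
$$1-a_0\sim\frac{9\pi^2}{2d^2},\qquad a_1=d^{-3+o(1)}.\tag{17}$$

Let $Z$ have law $\mathbb P(Z=j)=ja_j$, so that $q_L=\mathbb P(Z\le L)$. Fix $\lambda>0$ and take $t=e^{-\lambda/d^2}$. Then $1/x_i=d/\sqrt\lambda+bi+O(1)$, uniformly for $i\le d$. Therefore
$$\mathbb Ee^{-\lambda Z/d^2}=tK_d'(t)\longrightarrow\exp\Big(-\int_0^1\frac{3b\,dy}{\lambda^{-1/2}+by}\Big)=(1+b\sqrt\lambda)^{-3}.$$

For $\sigma>0$ we have $\mathbb Ee^{-\lambda\sigma^2/g^2}=e^{-\sigma\sqrt{2\lambda}}$. Averaging over $\sigma=\Gamma/(3\pi)$ identifies the limit as the Laplace transform of $(\Gamma/(3\pi|g|))^2$. So $Z/d^2$ converges in distribution to this variable. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Since $p_L\ge a_0\to1$, we conclude that $L_-/d^2\to c_\kappa$.

For $L_+$, we have $\underline q_L\le q_L$, so it suffices to show equality when $L\ge c_\kappa d^2$ and $d$ is large. Since $1-p_L\le(1-q_L)/(L+1)$, equality holds whenever $(L+1)(1-a_0)\ge2$. By (17), it is enough to check that $9\pi^2c_\kappa>4$.

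The density of $\Gamma$ is at most $2e^{-2}$, so
$$\mathbb P(\Gamma\le2|g|)\le4e^{-2}\sqrt{2/\pi}<\tfrac12\le\tfrac1\kappa .$$
Thus $9\pi^2c_\kappa>4$, and $L_+/d^2\to c_\kappa$. ∎

## References

[1] S. Arora, Y. Liang, T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.

[2] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[3] A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] D. S. Broomhead, M. Kirby. A new approach to dimensionality reduction: Theory and algorithms. *SIAM J. Appl. Math.*, 2000.

[5] Y. Cho, L. K. Saul. Kernel methods for deep learning. *NIPS*, 2009.

[6] J. Cocola. Signal recovery with non-expansive generative network priors. *NeurIPS*, 2022.

[7] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.

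[8] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[9] E. Grant, C. Hegde, P. Indyk. Nearly optimal linear embeddings into very low dimensions. *GlobalSIP*, 2013.

[10] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

[11] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

[12] C. Hegde, A. C. Sankaranarayanan, W. Yin, R. G. Baraniuk. NuMax: A convex approach for learning near-isometric linear embeddings. *IEEE Trans. Signal Process.*, 2015.

[13] W. Huang, P. Hand, R. Heckel, V. Voroninski. A provably convergent scheme for compressive sensing under random generative priors. *J. Fourier Anal. Appl.*, 2021.

[14] P. Jin, N. Li, Q. Li. Measurement geometry and design for trustworthy generative inverse problems. arXiv:2606.02309, 2026.

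[15] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 2022.

[16] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744, 2019.

[17] A. Raj, Y. Li, Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. arXiv:1902.09698, 2019.

[18] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

[19] V. Shah, C. Hegde. Solving linear inverse problems using GAN priors: An algorithm with provable guarantees. arXiv:1802.08406, 2018.

[20] R. S. Slack. A branching process with mean one and possibly infinite variance. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.
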